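# The cost of correctness in the online acquisition of phonotactics within Optimality Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

An error-driven learner in Optimality Theory (OT) needs few errors to become consistent with a phonotactic pattern. How many does it need to get the pattern exactly right? This paper answers the question for Magri's (2011) segmental typologies, in the case where all features are binary, always defined and freely combinable. For deterministic learners that entertain rankings, with no limit on memory or computation, the worst-case number of errors is polynomially equivalent to the number of connected sets in the feature interaction graph. Quadratically many errors suffice if each feature interacts with at most two others. With three, there is a language of exponential size that every correct error-driven learner must acquire form by form, whatever its hypotheses and whatever the order of the data. Finally, on one star-shaped typology, the requirement that intermediate stages be rankings raises the cost from linear to exponential.

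**Keywords:** Phonotactics; Optimality Theory; Error-driven learning; Error bounds; Feature interaction.

## Description of the problem

A child learning English who takes [d] to be illicit will soon hear a word that proves her wrong. A child who takes the breathy stop [dʰ] to be licit will not. A learner that changes only when it rejects what it hears must therefore take care never to overshoot. This paper asks how many errors that care costs.

I work in Optimality Theory (Prince & Smolensky, 2004), with the framework for segmental phonotactics of Magri (2011). There are $N$ binary features. I assume throughout that they are total and freely combinable, so that the *forms* are all the vectors in $\{0,1\}^N$ and each is a candidate for each. The constraint set contains the constraints (1a) and (1b) for every feature $i$, together with any collection of *binary markedness constraints* (BMCs) of the shape (1c).

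(1)
- a. $F_i$ is violated if input and candidate differ at $i$.
- b. $M_i$ is violated by a candidate $\mathbf y$ if $y_i=1$.
- c. $M^\mu_{i,j}$ is violated by $\mathbf y$ if $\langle y_i,y_j\rangle\in\mu$.

Magri regards a pattern $\mu$ of cardinality 1 or 2 as *plausible*, except for $\{\langle0,0\rangle\}$. His main examples are the *doubly marked* constraint, which punishes two 1's; *agreement*, which punishes unequal values; and the *OCP*, which punishes equal values. A constraint set *fits* a graph $G$ on the features if every BMC targets an edge of $G$.

Fix a ranking. A form $\mathbf y$ *beats* a form $\mathbf x$ if it is a better candidate for the input $\mathbf x$ than $\mathbf x$ itself. This amounts to (2).

(2) The highest markedness constraint that distinguishes $\mathbf x$ from $\mathbf y$ prefers $\mathbf y$, and outranks every $F_i$ with $x_i\ne y_i$.

Call that constraint *decisive*. A form is *licit* if nothing beats it, and the licit forms make up the *language* of the ranking.[^1] The *typology* consists of the languages of all rankings. For a vector $\theta$ of numerical ranking values, $L(\theta)$ is the set of forms that are licit however the ties in $\theta$ are broken.

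[^1]: The language is also the set of outputs. If $\mathbf y'$ beats $\mathbf y$, then $\mathbf y'$ is a better candidate than $\mathbf y$ for every input, because no constraint above the decisive one tells them apart.

An *error-driven learner* for a typology has an arbitrary set of states, one of them initial. Each state determines a *hypothesis*, which is a set of forms. A datum inside the hypothesis leaves the state unchanged. A datum outside it is an *error*, and the next state is then any function of the state and the datum. A change of state is an *update*. Learners are deterministic unless I say otherwise, and neither memory nor computation is limited.

A *ranking learner* is an error-driven learner whose hypotheses all have the shape $L(\theta)$. The usual OT online models are ranking learners whose state is just $\theta$.

A *text* for a language $L$ is an infinite sequence of forms of $L$ in which each occurs infinitely often. A learner is *correct* if, on every text for every language $L$ of the typology, its hypothesis is eventually always $L$ (Gold, 1967). Correctness implies the familiar subset condition (3) (Angluin, 1980; Berwick, 1985), since a learner that violated it would never err again on $L$.

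(3) If a correct learner has been fed only forms of a language $L$ of the typology, its hypothesis is not a proper superset of $L$.

Convergence and correctness have mostly been studied apart. Convergence alone takes polynomially many errors for any constraint set (Tesar & Smolensky, 1998; Magri, 2012). As for correctness, Magri (2011) sketches a proof for his cautious re-ranking rule when each feature is targeted by at most one BMC, under further assumptions on patterns and candidates. Later work studies how particular re-ranking rules and choices of losers can be made to succeed (Magri, 2013, 2014; Magri & Kager, 2015). On the negative side, finding a most restrictive ranking is NP-hard when constraints and candidates are arbitrary (Magri, 2010). That result concerns running time and puts no bound on errors.

This paper determines, up to a polynomial, the number of errors that correctness imposes on ranking learners, for every interaction graph (Theorem 1). It then shows that three interactions per feature can make every error-driven learner exponentially slow (Theorem 2). Finally, it shows that the two classes of learners can differ exponentially (Theorem 3). The lower bounds rest on no complexity assumption. They concern exact identification, in artificial typologies assembled from plausible constraints.

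## Connectedness

A nonempty set of features is *connected* if it induces a connected subgraph of $G$. Let $\kappa$ be the number of connected sets. Singletons are connected, so $\kappa\ge N$.

**Theorem 1** *Let $G$ be any graph on $N$ features.*

*(a) Every constraint set that fits $G$ admits a correct ranking learner that makes at most $2\kappa^2$ errors on any text. If $G$ has maximum degree at most 2, it makes at most $8N^2$.*

*(b) For some plausible constraint set that fits $G$, every correct ranking learner makes at least $\frac14(\kappa/N)^{1/11}$ errors on some text. If $G$ is a forest, the bound improves to $\kappa/(4N)$.* ■

Thus a class of graphs guarantees correct ranking learners with polynomially many errors exactly when $\kappa$ is polynomial in $N$ on that class.

I start with (a). The *boundary* $\partial U$ of a connected set $U$ consists of the features outside $U$ that have a neighbor in $U$. Let $u(U)$ be the feature of $U$ with the least index. A *filter* is a connected set $U$ together with an assignment of values to $\partial U\cup\{u(U)\}$. A form *matches* the filter if it has those values. A repair may have to change many features at once, but the next fact shows that only one of them needs to be recorded.

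**Fact 1** *Under any ranking of a constraint set that fits $G$, every illicit form matches a filter that no licit form matches.* ■

*Proof.* Let $\mathbf x$ be illicit. Choose a set $U$, minimal under inclusion, such that flipping the features in $U$ yields a form $\mathbf y$ that beats $\mathbf x$. Let $C$ be the decisive constraint. It outranks $F_i$ for every $i\in U$.

Each constraint depends on at most one connected component of $U$. Flipping only the component on which $C$ depends would therefore beat $\mathbf x$ too. By minimality, $U$ is connected.

Let $\mathbf x'$ agree with $\mathbf x$ on $\partial U\cup\{u(U)\}$. I claim that $\mathbf x'$ is beaten by the form obtained from it by copying the values of $\mathbf y$ on $U$. Only constraints that depend on $U$ enter this comparison, and they see nothing outside $U\cup\partial U$. So we may assume that $\mathbf x'$ agrees with $\mathbf x$ everywhere outside $U$, and must show that $\mathbf y$ beats $\mathbf x'$.

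Compare forms lexicographically by the markedness constraints ranked at or above $C$. In this order, $\mathbf y$ is strictly better than $\mathbf x$. The form $\mathbf x'$ is not strictly better than $\mathbf x$, for it would then beat $\mathbf x$ while differing from it on a proper subset of $U$. Hence $\mathbf y$ is strictly better than $\mathbf x'$. As these two forms differ only inside $U$, condition (2) holds. □

Now consider the learner that stores its errors. It entertains a ranking whose language contains all the stored forms and is minimal, under inclusion, among such languages.

By Fact 1, a new error matches a filter that no form in the current hypothesis matches, and hence that no earlier error matched. So there are no more errors than filters. After the last error, the hypothesis includes the target language, because every target form recurs. The target contains the stored forms, so by minimality the two coincide.

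There are $2\sum_U2^{|\partial U|}$ filters. Adding any subset of $\partial U$ to $U$ gives a connected set, so $2^{|\partial U|}\le\kappa$ and there are at most $2\kappa^2$ filters. A graph of maximum degree at most 2 is a disjoint union of paths and cycles, so there $|\partial U|\le2$ and $\kappa\le N^2$. This proves (a).[^2]

[^2]: No claim is made about the time needed to choose the ranking. A learner may instead ban every filter that no error has matched so far. This is Valiant's (1984) elimination method, used for phonotactics by Heinz (2010). By Fact 1 it is correct with the same error bound, and it takes time polynomial in $\kappa$ per datum, but it need not be a ranking learner.

I turn to (b). Identify a form with the set of its features of value 1. Let $T$ be a tree contained in $G$, with root $r$. The *tree typology* of $T$ has one BMC (4) for each vertex $v\ne r$ of $T$, and no other BMCs. These BMCs are plausible.

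(4) $I_v$ is violated by forms that contain $v$ but not its parent.

A *stem* is a set of vertices of $T$ that contains $r$ and is closed under taking parents. Stems satisfy every $I_v$. The form $\emptyset$ violates no markedness constraint and is always licit.

Given $\theta$ and a vertex $v$ of $T$, let $D_v$ be the smallest set that contains $v$ and also contains each child $w$ of one of its members for which $\theta(I_w)>\theta(M_v)$. Put
$$Z_v=\{w\in D_v:\theta(F_w)>\theta(M_v)\}.$$
Informally, removing $v$ to satisfy $M_v$ requires removing all of $D_v$, and faithfulness protects the features in $Z_v$.

**Fact 2** *A stem $X$ belongs to $L(\theta)$ if and only if $X\cap Z_v\ne\emptyset$ for every $v\in X$.* ■

*Proof.* Suppose that $v\in X$ and $X\cap Z_v=\emptyset$. Break ties in favor of $M_v$, and let $Y=X\setminus D_v$. Then $M_v$ prefers $Y$. A constraint that prefers $X$ is either some $F_w$ with $w\in X\cap D_v$, or some $I_w$ where $w$ is outside $D_v$ and its parent is inside. Both kinds are below $M_v$, so $Y$ beats $X$.

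Conversely, suppose that $Y$ beats $X$ for some way of breaking ties. The decisive constraint is violated by $X$, so it is $M_v$ for some $v\in X\setminus Y$. Like $X$, the form $Y$ satisfies every $I_w$ above $M_v$. Descending from $v$, we get $Y\cap D_v=\emptyset$. Moreover, $Y$ agrees with $X$ on $Z_v$ by (2). Hence $X\cap Z_v=\emptyset$. □

For $S$ a stem or the empty set, define $L_S$ as in (5). Note that $S'\subsetneq S$ implies $L_{S'}\supsetneq L_S$.

(5) $L_S=\{\emptyset\}\cup\{X: X\text{ is a stem and }X\not\subseteq S\}$

**Fact 3** *Every $L_S$ belongs to the tree typology.* ■

*Proof.* Take the ranking (6), with each stratum ordered arbitrarily.

(6) all $I_v$, and all $M_v$ with $v\notin T$ $\ \gg\ \{F_v:v\notin S\}\ \gg\ M_r\ \gg\ \{F_v:v\in S\}\ \gg\ $ the remaining $M_v$

A nonempty form that is not a stem violates the top stratum, and is beaten by $\emptyset$. For the stems, apply Fact 2: here $Z_r=T\setminus S$, and $v\in Z_v$ for every $v\neq r$. □

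On a star, $L_S$ imposes a disjunction, and disjunctions are known to be hard to learn from positive examples in the PAC model (Kearns, Li, Pitt, & Valiant, 1987). That alone does not give an error bound here, as Theorem 3 will show. The next proof needs the description of *all* ranking vectors provided by Fact 2.

**Fact 4** *If $T$ has $b$ stems and its root has at least two children, then every correct ranking learner for the tree typology makes at least $b/4$ errors on some text for $L_\emptyset$.* ■

*Proof.* A *branch* is a child of the root together with its descendants. Fix two leaves in different branches, and call a stem *small* if it contains neither. Deleting those two leaves maps at most four stems to each small stem, so there are at least $b/4$ small stems.

I will feed the learner only stems. A small stem $S$ is *alive* until some subset of $S$ has been fed, which *kills* it. While $S$ is alive, all the data lie in $L_S$. It suffices to show that, as long as some small stem is alive, there is an error that kills at most one. The sequence of these errors can then be extended to a text for $L_\emptyset$.

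Let $L(\theta)$ be the current hypothesis. If it omits a stem that is not small, feed that stem. This kills nothing.

Suppose instead that every omitted stem is small. Then no stem $X$ can fail the condition of Fact 2 at a vertex $v\ne r$. Indeed, $Z_v$ lies within the branch of $v$, and one of the two fixed leaves lies in another branch. Adding that other branch to $X$ would give an omitted stem that is not small.

The omitted stems are thus exactly those disjoint from $Z_r$. Their union $S^*$ is either empty or itself an omitted stem, and $L(\theta)\supseteq L_{S^*}$. No alive $S$ properly includes $S^*$, since otherwise $L(\theta)\supsetneq L_S$, against (3). In particular $S^*\ne\emptyset$. Feed $S^*$. This is an error, and it kills no stem other than $S^*$. □

It remains to find a good tree in $G$. Let $b(G)$ be the largest number of stems of a rooted tree contained in $G$. The following fact is proved in the Appendix.

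**Fact 5** *Every vertex of $G$ lies in at most $b(G)^{11}$ connected sets.* ■

Part (b) now follows. Some vertex lies in at least $\kappa/N$ connected sets, so $b(G)\ge(\kappa/N)^{1/11}$. In a forest, those sets are the stems of the component rooted at that vertex, so $b(G)\ge\kappa/N$.

If $b(G)\le4$, the bound $b(G)/4$ is trivial: every typology has at least two languages, so some error is needed. Otherwise, take a tree with $b(G)$ stems, which has at least three vertices. If its root has a single child, move the root to that child. The new root has at least two children, and the number of stems changes from $1+s$ to $2s$ for some $s\ge1$, so it does not decrease. Fact 4 completes the proof of Theorem 1.

## Rote learning

Theorem 1(b) relies on an adversarial order of the data and on hypotheses that are rankings. With three interactions per feature, there are typologies where neither is needed.

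**Theorem 2** *For every $k\ge1$, there is a typology on $N=4k+1$ features whose BMCs are all doubly marked, agreement or OCP constraints, with each feature targeted by at most three of them. It contains a language $L$ of $2^k+1$ forms with the following properties.*

*(a) On every text for $L$, every correct error-driven learner is updated by at least $2^k$ distinct forms.*

*(b) Let a learner toss fresh coins at each error. If it identifies each language of the typology with probability at least $1-\delta$ from data drawn independently and uniformly from that language, then its expected number of updates on $L$ is at least $(1-2\delta)2^k$.* ■

The features are $e$, a chain $g_1,\dots,g_{2k}$, and $k$ pairs $p_j,q_j$. The BMCs are listed in (7), where $1\le i<2k$ and $1\le j\le k$.

(7)
- a. $\text{OCP}(e,g_1)$ and $\text{AGREE}(g_i,g_{i+1})$
- b. the doubly marked constraints on $(g_{2j-1},p_j)$ and on $(g_{2j},q_j)$
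- c. $\text{OCP}(p_j,q_j)$

Two kinds of forms satisfy (7a) and (7b). One is the single form $\mathbf z$, in which every $g_i$ is 1 and all other features are 0. The others are the *open* forms, in which $e=1$, every $g_i$ is 0, and the pairs are arbitrary. An open form is *balanced* if $p_j\ne q_j$ for all $j$. Let $L$ consist of $\mathbf z$ and the $2^k$ balanced forms.

**Fact 6** *The typology contains $L$. It also contains $L\setminus\{\mathbf x\}$ for every balanced form $\mathbf x$.* ■

*Proof.* Fix a balanced $\mathbf x$. In each pair $p_j,q_j$, call *on* the feature that has value 1 in $\mathbf x$, and *off* the other. Consider the ranking (8).

(8) (7a), (7b) $\ \gg\ \{F_i:i\text{ off}\}\ \gg\ M_e\ \gg\ \{F_e,F_{g_1},\dots,F_{g_{2k}}\}\ \gg\ $ (7c) $\ \gg\ \{F_i:i\text{ on}\}\ \gg\ $ the remaining $M_i$

A form that violates the top stratum is beaten by $\mathbf z$, and cannot beat a form that satisfies it. So only $\mathbf z$ and the open forms matter.

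An open form with $p_j=q_j$ is beaten by flipping the on feature of that pair. No open form beats a balanced one, since the decisive constraint would have to lie in the bottom stratum. No open form beats $\mathbf z$, because of $M_e$. Finally, $\mathbf z$ beats an open form exactly when all off features are 0 in that form, and the only such balanced form is $\mathbf x$. The language of (8) is therefore $L\setminus\{\mathbf x\}$.

Now move $M_e$ to the bottom. Comparisons between open forms are unchanged. Because of $F_e$, the form $\mathbf z$ neither beats an open form nor is beaten by one. The language is now $L$. □

Theorem 2 follows by the tell-tale reasoning of Angluin (1980). Suppose that a balanced $\mathbf x$ never triggers an update on some text for $L$. Deleting its occurrences leaves a text for $L\setminus\{\mathbf x\}$, on which the learner passes through the same states. It cannot succeed on both texts. This proves (a).

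For (b), attach to each datum the coins that the learner would use on it. Deleting the occurrences of $\mathbf x$, with their coins, turns a uniform random run on $L$ into a uniform random run on $L\setminus\{\mathbf x\}$. If $\mathbf x$ never triggers an update, one of the two runs fails. This has probability at most $2\delta$. Summing over the balanced forms proves (b).

Together with Theorem 1(a), this puts the threshold between two and three interactions per feature. At two, $8N^2$ errors always suffice. At three, $2^{(N-1)/4}$ can be necessary.

The result bears directly on Magri's (2011) cautious rule. That rule compares the datum with a loser. It applies when some loser-preferring constraint is *undominated*, that is, ranked at least as high as all $w$ winner-preferring constraints. It demotes each undominated constraint by 1 and promotes each winner-preferring constraint by $1/w$.

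**Fact 7** *Suppose that there are $n$ constraints, with faithfulness starting at 0 and markedness at $h\ge0$. On phonotactic data, the cautious rule performs at most $n^2(h+1)$ updates, however losers are chosen.* ■

*Proof.* Winners are faithful, so faithfulness constraints are never demoted, and at least one of them prefers the winner at each update. An undominated constraint thus has value at least 0, and no value ever falls below $-1$. Each update lowers the sum of the markedness values by at least $1-(w-1)/w\ge1/n$. That sum can fall by at most $n(h+1)$ in all. □

The typology of Theorem 2 has $n<4N$. So, on uniform random data, the cautious learner fails on some language with probability at least $\frac12-8N^2(h+1)2^{-k}$. For $h$ polynomial in $N$, this bound tends to $\frac12$. The same reasoning applies to every error-driven re-ranking rule with a polynomial bound on updates: it stops too soon to be correct.

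## Continuity

Magri (2011) assumes that the child's intermediate stages and the adult grammars are drawn from the same set of rankings. This *continuity* assumption is what defines ranking learners. It can have an exponential price.

**Theorem 3** *Consider the tree typology of a star on $N\ge3$ features, rooted at its center. Every correct ranking learner makes at least $2^{N-3}$ errors on some text. Yet some correct error-driven learner makes at most $4N$ errors on every text.* ■

A related separation, between proper and improper PAC learning from positive examples, is due to Ben-David, Mansouri, Mehrotra, and Zampetakis (2026). It concerns which classes can be learned approximately, rather than the number of errors in exact learning.

The lower bound is Fact 4, as the star has $2^{N-1}$ stems. The upper bound rests on a description of the whole typology.

**Fact 8** *For every language of the star typology, there are sets of features $P_0$, $P_1$ and $Z$ such that a form $X$ without $r$ is licit iff $X\subseteq P_0$, and a form $X$ with $r$ is licit iff $X\subseteq P_1$ and $X\cap Z\ne\emptyset$.* ■

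*Proof.* The forms with $r$ are the stems. For a leaf $v$, the set $Z_v$ is $\{v\}$ or empty. By Fact 2, we can take $Z=Z_r$ and let $P_1$ consist of $r$ and the leaves with $Z_v\ne\emptyset$.

Suppose that a form $X$ without $r$ is beaten by $Y$. The decisive constraint is $M_v$ or $I_v$ for some $v\in X$. If $v\notin Y$, that constraint outranks $F_v$, so every form with $v$ and without $r$ is beaten by dropping $v$. If $v\in Y$, the decisive constraint is $I_v$ and $r\in Y$. Then $I_v$ outranks $F_r$ and $M_r$, so every form with $v$ and without $r$ is beaten by adding $r$. We can thus let $P_0$ be the union of the licit forms without $r$. □

Call *probes* the $N$ forms $\{r,v\}$, where $v=r$ is allowed. The learner stores its errors. Let $Q_0$ and $Q_1$ be the unions of the stored forms without and with $r$, respectively. A form is *safe* if it is a subset of $Q_0$, or if it is a subset of $Q_1$ that includes a stored probe. By Fact 8, safe forms are licit in the target. The hypothesis is given by (9).

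(9)
- a. If every stored form is safe, accept exactly the safe forms.
- b. Otherwise, accept everything except the probes not yet stored.

In case (9b), some stored stem includes no stored probe. Being licit, it contains some $v\in Z$, and $\{r,v\}$ is then a licit probe that is not stored. So another error is bound to come, and that error is a new probe.

In case (9a), an error that enlarges neither $Q_0$ nor $Q_1$ is a stem that includes no stored probe. Either it is itself a new probe, or it leads to (9b) and the next error is a new probe.

Thus at most $2N$ errors enlarge $Q_0$ or $Q_1$, at most $N$ are new probes, and each remaining error is directly followed by a new probe. That makes at most $4N$. After the last error, the learner is in case (9a), where its hypothesis is included in the target. As no further error occurs, the two are equal. This proves Theorem 3.

The saving comes from the stages (9b), which accept complex forms while rejecting the simplest ones. Theorem 2 shows that on some graphs no choice of intermediate stages helps. I leave open which graphs allow polynomially many errors once continuity is dropped.

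## Appendix: proof of Fact 5

I use Theorem 1 of Bankevich and Karpov (2011): *a connected graph with at least two vertices, $s$ of which have degree other than 2, has a spanning tree with at least $(s-2)/4+2$ leaves.* Bonnet, Chang, Duron, Geniet, and Kwon (2026) bound the number of connected sets in terms of $N$ and the largest number of leaves. Here the bound must be a fixed power of $b(G)$, so the lengths of paths have to be tracked as well.

Fix a vertex $r$. We may replace $G$ by the component of $r$, since this does not increase $b=b(G)$. If that component has at most two vertices, the claim is immediate, so assume it has more.

Let $B$ consist of $r$ and the $s$ vertices of degree other than 2. By the theorem just quoted, some spanning tree has $\lambda\ge(s+6)/4\ge|B|/4$ leaves. Rooted at an inner vertex, it has at least $2^\lambda$ stems. This gives (10).

(10) $2^{|B|}\le b^4$

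Call *threads* the components of $G-B$. Each thread is a path, joined to $B$ only at its ends. A *core* is a connected set that contains $r$, consists of vertices of $B$ and whole threads, and becomes disconnected if any one of its threads is removed. Viewed as edges between vertices of $B$, the threads of a core are bridges, so there are fewer than $|B|$ of them.

Let $K$ be a core, and let the threads adjacent to $K$ but not in it have $\ell_1,\dots,\ell_m$ vertices. Take a spanning tree of $K$ rooted at $r$, and hang each of those threads from it by one end. Adding to $K$ an initial stretch of each thread, possibly empty, gives a stem. Hence (11).

(11) $(\ell_1+1)\cdots(\ell_m+1)\le b$

Removing superfluous threads from $G$, one at a time, leaves a core that includes $B$. Every thread outside this core contributes a factor of at least 2 to (11). The total number $t$ of threads therefore satisfies $2^t\le2^{|B|}b\le b^5$. So there are at most $2^{|B|+t}\le b^9$ cores.

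Now let $U$ be a connected set containing $r$. Discard its vertices in threads that it covers only in part, which preserves connectedness. Then remove superfluous threads. What remains is a core $K\subseteq U$ with $K\cap B=U\cap B$.

As $U$ is connected, $U\setminus K$ lies in the threads adjacent to $K$. It meets each of them in the union of an initial and a final stretch, either of which may be empty. By (11), at most $\prod_i(\ell_i+1)^2\le b^2$ sets $U$ lead to the same core. So $r$ lies in at most $b^9\cdot b^2=b^{11}$ connected sets. □

## References

Angluin, D. (1980). "Inductive inference of formal languages from positive data". *Information and Control*, *45*, 117–135.

Bankevich, A. V., & Karpov, D. V. (2011). "Bounds of a number of leaves of spanning trees". arXiv:1111.3266.

Ben-David, S., Mansouri, F., Mehrotra, A., & Zampetakis, M. (2026). "Surprises in proper positive-only learning". arXiv:2606.28309.

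Berwick, R. (1985). *The Acquisition of Syntactic Knowledge*. MIT Press.

Bonnet, É., Chang, Y., Duron, J., Geniet, C., & Kwon, O. (2026). "Moderately beyond clique-width: reduced component max-leaf and related parameters". arXiv:2604.19138.

Gold, E. M. (1967). "Language identification in the limit". *Information and Control*, *10*, 447–474.

Heinz, J. (2010). "String extension learning". In *Proceedings of ACL 48* (pp. 897–906).

Kearns, M., Li, M., Pitt, L., & Valiant, L. (1987). "On the learnability of Boolean formulae". In *Proceedings of STOC 19* (pp. 285–295).

Magri, G. (2010). "Complexity of the acquisition of phonotactics in Optimality Theory". In *Proceedings of SIGMORPHON 11* (pp. 19–27).

Magri, G. (2011). "An online model of the acquisition of phonotactics within Optimality Theory". In *Proceedings of the 33rd Annual Conference of the Cognitive Science Society*.

Magri, G. (2012). "Convergence of error-driven ranking algorithms". *Phonology*, *29*, 213–269.

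Magri, G. (2013). "The error-driven ranking model of the early stage of the acquisition of phonotactics: an initial result on restrictiveness". In *Proceedings of NELS 42*.

Magri, G. (2014). "The error-driven ranking model of the acquisition of phonotactics: how to keep the faithfulness constraints at bay". In *Proceedings of the 2014 Joint Meeting of SIGMORPHON and SIGFSM* (pp. 10–18).

Magri, G., & Kager, R. (2015). "How to choose successful losers in error-driven phonotactic learning". In *Proceedings of MoL 14* (pp. 126–138).

Prince, A., & Smolensky, P. (2004). *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell.

Tesar, B., & Smolensky, P. (1998). "Learnability in Optimality Theory". *Linguistic Inquiry*, *29*, 229–268.

Valiant, L. (1984). "A theory of the learnable". *Communications of the ACM*, *27*, 1134–1142.
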